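# The Gap Inside the Second Rung: Confounded Interventions and Two-Way Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Emadi's causal description gap counts the bits that one class of causal answers leaves unspecified about another. In the main families of that work, single-variable interventions already determine all joint interventions. We ask how many bits can separate these two query classes when latent causes are shared, mechanisms are arbitrary, and each law is needed only to total-variation error $\varepsilon$. The answer is a channel capacity. We view a hard intervention as the input to a two-way channel between the experimenter and the latent variables. For $n$ binary variables, the exponential rate of the worst-case gap tends to this channel's sum capacity as $\varepsilon\to1$, and to its strong-converse sum capacity as $\varepsilon\to0$. For every fixed $\varepsilon\in(0,1)$ and large $n$, the gap lies between $2.51^n$ and $2.75^n$, although the intervention tables have $4^n$ entries. For $m$ fair treatments, each separately confounded with one outcome, we determine the gap up to a polynomial factor. It is $(5/2)^m\,2^{z\sqrt{2m/5}}$ for $\varepsilon<1/2$, where $z$ is the standard normal quantile at $1-2\varepsilon$.

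## 1 Introduction

The second rung of Pearl's hierarchy [1, 2] contains experiments of very different sizes. One may fix a single variable or half of the system. Emadi [3] measures the distance between query classes in bits and distinguishes the single-variable oracle $\mathsf{Int}_1$ from the full oracle $\mathsf{Int}_{\rm all}$. For independent noises and fixed gate and noise libraries, the two obey the same bounds. Shared latent causes appear in [3] through a family of confounded pairs, which hides $\Theta(n)$ bits from observation. Single-variable experiments reveal all of those bits. *How many bits can remain hidden after every small experiment has been run?*

With independent noises and a positive observational law $P$, only $O(1)$ bits remain. The ratio $P(x)/P^{\mathrm{do}(X_i=x_i)}(x)$ is the mechanism of $X_i$, and the mechanisms determine every intervention. With confounding, exact answers can contain arbitrarily long rationals, so we work at fixed accuracy. Rounding the intervention tables then costs $O(n4^n)$ bits. We show that the true cost is exponentially smaller and identify what governs it.

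**Interventions as communication.** Each equation proposes a value, which the experimenter either lets through or replaces. An untouched variable tells the experimenter something about the latent state. A variable that differs from its proposed value tells later mechanisms, if they share the latent state, something about the experiment. The two flows compete for the same $n$ variables. Their largest combined rate is the exponent of the gap.

**Contributions.**

1. **A capacity theorem.** We convert two-way codes into causal models with large gaps. Conversely, we show that the absence of better codes yields a short description of every model (Theorem 4.2).
2. **Explicit rates.** For every fixed error in $(0,1)$, the worst-case gap is eventually between $2.51^n$ and $2.75^n$. The lower bound holds for models that look exactly like independent fair coins under all interventions of a prescribed size $k=o(n)$ or less (Corollary 4.7).
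3. **A closed form for one outcome.** If the confounded pairs of [3] share their outcome variable, the gap has base exactly $5/2$. We also find its second-order term and its dependence on the sizes of the given and requested interventions (Section 5).

| Models | Given | Requested | Gap in bits | Where |
|---|---|---|---|---|
| $m$ confounded pairs | $\mathsf{Obs}$, graph | $\mathsf{Int}_1$ | $\Theta(m)$ | [3] |
| Arbitrary confounding | $\mathsf{Int}_k$, $k=o(n)$ | $\mathsf{Int}_{\rm all}$ | between $2^{(C-o(1))n}$ and $2^{(C^*+o(1))n}$ | §4 |
| $m$ treatments, one outcome | $\mathsf{Int}_k$, $k\le m/6$, graph | $\mathsf{Int}_{\rm all}$ | $(5/2)^m2^{z\sqrt{2m/5}+O(\log m)}$ | §5 |

*Table 1. Worst-case gaps. $C$ and $C^*$ are the capacities of Definition 4.1. The bounds in the middle row become tight as $\varepsilon\to1$ and $\varepsilon\to0$, respectively.*

We do not prove that $C=C^*$, and we have no closed form for either constant.

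## 2 Related Work

**Description gaps.** The answer oracles, the approximate gap, and the use of program counting for lower bounds come from [3]. That paper bounds gaps under library restrictions and observes that exact gaps are unbounded without them.

**Joint interventions under confounding.** Saengkyongam and Silva [4] show that single-variable experiments need not identify joint effects, and give assumptions under which they do. Acharya et al. [5] learn all intervention laws in the metric used here when indegrees and confounded components are bounded. We use response functions [6] and natural values of treatment [7]. The weights in Lemma 3.3 are the inclusion–exclusion sums that Kang and Tian [8] prove nonnegative.

**Two-way channels.** Shannon [9] introduced two-way channels and the random-coding argument of Lemma 4.3. Dueck [10] and Schalkwijk [11] showed that adaptation can improve on independent inputs. Our numerical upper bound conditions on an extra channel output, a device related to the parallel channels of Hekstra and Willems [12]. Raginsky [13] and Shu [14] treat an interventional law as a one-way channel from cause to effect. We know of no earlier link between description gaps and two-way capacity.

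**Approximating output laws.** Our compression schemes discard a high-information tail and sample the remainder, as in the channel resolvability of Han and Verdú [15]. The Gaussian term in Section 5 parallels the second-order term in channel coding [16].

## 3 Framework: Gaps Between Intervention Orders

Logarithms are binary, and $h$ is the binary entropy function. Appendix A proves the two lemmas of this section.

### 3.1 Models and Gaps

**Definition 3.1 (Models and interventions).** The class $\mathcal M_n$ consists of all acyclic structural causal models on $n$ binary variables with a finite-valued exogenous variable $U$ of rational law. Any equation may read $U$. In a topological order, $X_i=f_i(X_{<i},U)$.

A hard intervention is a *word* $a\in\{0,1,*\}^n$, where $*$ leaves a variable alone. Its target set is $S(a)=\{i:a_i\ne *\}$, and its law is $P_a$. Put $\mathsf{Int}_k=(P_a)_{|S(a)|\le k}$. Thus $\mathsf{Int}_0=\mathsf{Obs}$ and $\mathsf{Int}_n=\mathsf{Int}_{\rm all}$.

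The semi-Markovian models of [3] form the subclass in which each independent latent root feeds at most two equations. Section 5 stays within that subclass.

**Definition 3.2 (Approximate gap, after [3]).** Fix a universal prefix-free machine. Let $\Delta_\varepsilon(\mathsf{Int}_\ell\mid\mathsf{Int}_k;M)$ be the least length of a program that, given $(\mathsf{Int}_k(M),n)$, prints rational distributions $Q_a$ satisfying
$$\mathrm{TV}(P_a,Q_a)\le\varepsilon\quad\text{whenever }|S(a)|\le\ell .$$
The worst-case gap is
$$G_\varepsilon(n,k)=\sup_{M\in\mathcal M_n}\Delta_\varepsilon(\mathsf{Int}_{\rm all}\mid\mathsf{Int}_k;M).$$

### 3.2 Strategies and Records

A *strategy* is a tuple $\omega$ of functions $\omega_i:\{0,1\}^{i-1}\to\{0,1\}$. A model defines the random strategy $\Omega_i=f_i(\cdot,U)$. Running a word $a$ against a strategy $\omega$ produces *natural values* $b_i$ and *outputs* $x_i$:
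$$b_i=\omega_i(x_{<i}),\qquad x_i=\begin{cases}b_i,&a_i=*,\\ a_i,&a_i\ne *.\end{cases}\tag{1}$$
The *record* of the run is $(x,D)$, where $D=\{i:b_i\ne x_i\}$ is the set of overridden variables.

Write $a\sim(x,D)$ if $x$ agrees with $a$ on $S(a)$ and $D\subseteq S(a)$. Define
$$D(\omega,x)=\{i:\omega_i(x_{<i})\ne x_i\},\qquad \nu(x,D)=\Pr[D(\Omega,x)=D].$$

**Lemma 3.3 (Records).** Every word satisfies $P_a(x)=\sum_{D:\,a\sim(x,D)}\nu(x,D)$.

Let $A$ be a random word with law $\mu$, independent of $\Omega$. Let $X$ and $Z$ be the output and record of their run, and put $q(\zeta)=\mu\{a:a\sim\zeta\}$. Then
$$\Pr[A=a,Z=\zeta]=\mu(a)\nu(\zeta)\mathbf 1[a\sim\zeta],\qquad \Pr[X=x\mid\Omega=\omega]=q(x,D(\omega,x)).$$

In particular, $\sum_\zeta\nu(\zeta)q(\zeta)=1$. The nonnegative variables
$$\imath_1=-\log P_A(X),\qquad \imath_2=-\log q(Z)$$
have means $H(X\mid A)$ and $H(X\mid\Omega)$. They measure what each side learns from the run.

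**Lemma 3.4 (Counting).** Draw $M$ from a finite family whose members share $\mathsf{Int}_k$. Suppose each fixed collection $(Q_a)$ is $\varepsilon$-accurate for $\mathsf{Int}_\ell(M)$ with probability at most $2^{-y}$. Then, for every $c\ge0$,
$$\Pr[\Delta_\varepsilon(\mathsf{Int}_\ell\mid\mathsf{Int}_k;M)\ge y-c]\ge1-2^{-c}.$$

## 4 Arbitrary Confounding: A Capacity Theorem

We now read (1) as a channel. One terminal sends $a_i$, the other sends $b_i$, and both receive $x_i$. The second terminal may adapt to earlier outputs. The first may not, because a hard intervention is chosen in advance. Appendix B contains the proofs for this section.

### 4.1 The Intervention Channel

**Definition 4.1 (Codes and capacities).** A code of length $n$ consists of words $a^1,\dots,a^J$, strategies $\omega^1,\dots,\omega^L$, and decoders $\hat v,\hat w$. Let $x(v,w)$ be the output of $a^v$ against $\omega^w$. The pair $(v,w)$ *succeeds* if
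$$\hat w(v,x(v,w))=w\quad\text{and}\quad\hat v(w,x(v,w))=v.$$
Let $N(n,p)$ be the largest value of $JL$ among codes in which at least a fraction $p$ of the pairs succeed. The *sum capacity* and the *strong-converse sum capacity* are
$$C=\inf_{0<p<1}\liminf_{n}\frac{\log N(n,p)}n,\qquad C^*=\sup_{0<p<1}\limsup_{n}\frac{\log N(n,p)}n.$$

A word or strategy belongs to at most $2^n$ successful pairs, so $N(n,p)\le4^n/p^2$. Padding shows that $N(n,p)$ is nondecreasing in $n$.

**Theorem 4.2 (Capacity governs the gap).** Let $k=k(n)=o(n)$. For every $\varepsilon\in(0,1)$,
$$C\ \le\ \liminf_n\frac{\log G_\varepsilon(n,k)}n\ \le\ \limsup_n\frac{\log G_\varepsilon(n,k)}n\ \le\ \min\Bigl\{C^*,\frac C\varepsilon\Bigr\}.$$
Both middle quantities therefore tend to $C$ as $\varepsilon\uparrow1$. Moreover,
$$\lim_{\varepsilon\downarrow0}\ \limsup_n\frac{\log G_\varepsilon(n,k)}n=C^*.$$

The case $k=0$ is the gap from observations, and $k=1$ is the gap from single-variable experiments. The proof combines the next three lemmas.

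### 4.2 From Codes to Gaps

**Lemma 4.3 (Random codes).** Let $A$ and $\Omega$ be an independent random word and strategy of length $n$.

1. If $\Pr[\imath_1\ge r_1,\ \imath_2\ge r_2]\ge p$ and $0<\gamma<p/2$, then $N(n,p-2\gamma)\ge\gamma^22^{r_1+r_2}$.
2. $H(X\mid A)+H(X\mid\Omega)\le Cn$.

**Lemma 4.4 (A code hides a table).** Let $0<\varepsilon<p<1$ and $\eta=(p-\varepsilon)/3$. For each $k$ there is $r=O_\eta(k+1)$ such that, for $n>r$, some finite family in $\mathcal M_n$ has the following properties.

1. Every member has the same $\mathsf{Int}_k$ as $n$ independent fair coins.
2. For every $c\geq 0$, a random member satisfies
$$\Delta_\varepsilon(\mathsf{Int}_{\rm all}\mid\mathsf{Int}_k;M)\ge2\eta^2N(n-r,p)-c$$
with probability at least $1-2^{-c}$.

Each message pair thus contributes a constant amount of information.

*Proof sketch.* The latent state chooses $w$, and the experiment chooses $v$. A few final variables decode $v$ and display entry $(v,w)$ of a random table. The other variables reveal $w$, so different entries are not averaged together. The mechanism switches on only after more than $k$ overrides.

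### 4.3 From Capacity to Descriptions

**Lemma 4.5 (Compression).** Let $M\in\mathcal M_n$ and $R\ge1$, and let $1/\eta\ge2$ be an integer. Suppose that every law $\mu$ on words satisfies
$$\Pr[\imath_1+\imath_2\ge\log R]\le p.$$
Then a program of length $O_\eta(n^3R)$, given only $n$, prints every law $P_a$ to total-variation error at most $p+5\eta$.

A model that permits little communication has a short description, however large its latent space.

*Proof sketch.* Estimating $P_a(x)$ requires sampling its records at intensity about $1/P_a(x)$. A record $\zeta$ is compatible with a fraction $q(\zeta)$ of the experiments. For a fixed $\mu$, we can therefore afford all runs with $P_a(x)q(\zeta)>1/R$. The minimax theorem supplies one sampling rule that works for every experiment.

### 4.4 Explicit Rates

**Proposition 4.6 (Capacity bounds).** $1.331<C\le C^*<1.455$.

*Proof sketch.* The lower bound uses two variables, the second of which reacts to an override of the first. For the upper bound, the two inputs are almost independent given the past outputs and natural values. The latent side's rate is limited both by the number of untouched variables and by the entropy of its natural values. A weighted average of these limits reduces the problem to one variable.

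**Corollary 4.7.** For every $\varepsilon\in(0,1)$, every $k=o(n)$, and all large $n$,
$$2.51^n\le G_\varepsilon(n,k)\le2.75^n .$$

**Remark 4.8 (Knockouts).** Suppose only the interventions $\mathrm{do}(X_S=0)$ are requested. Then (1) becomes $x_i=b_i\cdot\mathbf 1[a_i=*]$, which is Blackwell's binary multiplying channel [9, 11] with one adapting terminal. Theorem 4.2 holds with that channel's capacities: its proof applies unchanged with all words restricted to $\{0,*\}^n$.

## 5 One Confounded Outcome: The Base 5/2

The confounded family of [3] has $m$ separate pairs $X_i\to Y_i$, $X_i\leftrightarrow Y_i$. Merging their outcomes gives a class whose gap we can evaluate. Appendix C contains the proofs.

**Definition 5.1 (Shared-outcome class).** The class $\mathcal S_m$ consists of the models on $X_1,\dots,X_m,Y$ with uniform observational law and observed graph $X_i\to Y$, $X_i\leftrightarrow Y$ for $i\in[m]$. Latent roots are independent and feed at most two equations each. For $0\le k<\ell\le m$, define
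$$\Gamma_\varepsilon(m,k,\ell)=\sup_{M\in\mathcal S_m}\Delta_\varepsilon(\mathsf{Int}_\ell\mid\mathsf{Int}_k;M).$$

Interventions that target $Y$ have the same law throughout $\mathcal S_m$, so the case $\ell=m$ covers $\mathsf{Int}_{\rm all}$.

Call $(s,j)$ *$p$-admissible* if $k<j\le s\le\ell$ and $\Pr[\mathrm{Bin}(s,\tfrac12)\ge j]\ge p$. With the empty maximum equal to zero, set
$$W_p=2^m\max_{(s,j)\ p\text{-admissible}}\frac{\binom mj}{\binom sj}.$$

**Theorem 5.2 (The gap between any two orders).** For $0<\varepsilon<1/2$ and $0<\eta<\min\{2\varepsilon,1-2\varepsilon\}$,
$$\frac{\eta^3}{16}W_{2\varepsilon+\eta}-1\ \le\ \Gamma_\varepsilon(m,k,\ell)\ \le\ O\bigl(m^3\eta^{-2}W_{2\varepsilon-\eta}+\log m\bigr).$$

*Proof sketch.* Under an intervention with target set $S$, the outcome mechanism sees a uniformly random subset $D\subseteq S$. This is a Z-channel, of capacity $\log(5/4)$. For each treatment vector, the mechanism can hide one bit per target set that it can recognize from $D$. Sampling the sets $D$ gives a matching description.

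**Corollary 5.3 (Sharp asymptotics).** Fix $0<\varepsilon<1/2$, and let $z$ be the standard normal quantile at $1-2\varepsilon$.

1. Fix $\kappa<1/5$. If $k\le\kappa m$ and $\ell\ge2m/5$, then
$$\log\Gamma_\varepsilon(m,k,\ell)=m\log\tfrac52+z\sqrt{2m/5}+O(\log m).$$
2. Fix $0<\lambda\le2/5$. If $k=o(m)$ and $\ell=\lfloor\lambda m\rfloor$, then
$$\log\Gamma_\varepsilon(m,k,\ell)=\bigl(1+h(\lambda/2)-\lambda+o(1)\bigr)m.$$

The exponent rises with the intervention size until two fifths of the treatments are targeted, and then stops. Since $2^C>5/2$, unrestricted confounding hides exponentially more than one shared outcome can.

## 6 Conclusion

Under confounding, the interventional rung contains an exponential description gap of its own. Its rate is set by two-way communication between the experiment and the latent state. For fair treatments with a shared outcome, the base is $5/2$, and we know the gap up to a polynomial factor.

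Two questions remain. A strong converse for the intervention channel, meaning $C=C^*$, would give a single exponent for all $\varepsilon\in(0,1)$. By Theorem 4.2, it is also necessary for that conclusion. For the whole class with latent roots shared only by pairs, and $\varepsilon<1/2$, our results place the base between $5/2$ and $2^{C^*}$ without determining it.

## A Proofs for Section 3

**Proof of Lemma 3.3.** Induction on $i$ in (1) shows that $a$ and $\omega$ produce the record $(x,D)$ exactly when $a\sim(x,D)$ and $D(\omega,x)=D$. The first condition involves only $a$, and the second only $\omega$. Taking probabilities gives all three identities. ∎

**Proof of Lemma 3.4.** The auxiliary input is the same for all members, so each halting program prints one fixed collection. By Kraft's inequality, at most $2^{y-c}$ halting programs are shorter than $y-c$. Apply a union bound. ∎

## B Proofs for Section 4

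### B.1 From Codes to Gaps

**Proof of Lemma 4.3.**

**Part 1.** Draw $L=\lceil\gamma2^{r_1}\rceil$ copies of $\Omega$ and $J=\lceil\gamma2^{r_2}\rceil$ copies of $A$, all independently. Each decoder returns the first index consistent with its own message and the output.

Condition on $(a^v,\omega^w)$. Another strategy gives the same output against $a^v$ with probability $2^{-\imath_1}$. Another word gives the same output against $\omega^w$ with probability $2^{-\imath_2}$. When $\imath_1\ge r_1$ and $\imath_2\ge r_2$, the pair therefore fails with probability at most
$$(L-1)2^{-r_1}+(J-1)2^{-r_2}\le2\gamma.$$
The expected fraction of successful pairs is at least $p-2\gamma$, and some draw attains this.

**Part 2.** Concatenate $T$ independent copies of $(A,\Omega)$, with each strategy reading only its own block. Both $\imath_1$ and $\imath_2$ add over blocks. Take
$$r_1=T(H(X\mid A)-\delta),\qquad r_2=T(H(X\mid\Omega)-\delta).$$
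By the law of large numbers, the probability in part 1 tends to one. Since $\gamma$ is arbitrary and $N$ is monotone in the length, $Cn\ge H(X\mid A)+H(X\mid\Omega)-2\delta$. Let $\delta\downarrow0$. ∎

**Proof of Lemma 4.4.** Put $r_0=4k+\lceil8\ln(1/\eta)\rceil$, $t=\lceil\log(1/\eta)\rceil$, and $r=r_0+t$. Fix a code of length $n-r$ with $JL=N(n-r,p)$ and success fraction at least $p$.

**Construction.** Each table $\tau:[J]\times[L]\to\{0,1\}^t$ defines a model $M_\tau$. Its exogenous variable consists of a uniform $w\in[L]$ and an independent fair coin for each variable. In order, the variables are $r_0$ triggers, $n-r$ code variables, and $t$ display variables.

Each trigger is assigned its own coin. Call the system *active* if more than $k$ triggers differ from their coins.

- If the system is inactive, every later variable equals its own coin.
- If it is active, the code variables follow $\omega^w$. When they take the value $x$, the display equals $\tau(\hat v(w,x),w)$.

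An intervention on at most $k$ variables cannot activate the system. This proves part 1.

**Test interventions.** For $v\in[J]$, set all triggers to zero and apply $a^v$ to the code variables. Let $P_v$ be the resulting law of the code and display variables. Activation is independent of $w$. By Hoeffding's inequality, its probability is
$$\alpha=\Pr[\mathrm{Bin}(r_0,\tfrac12)>k]\ge1-e^{-r_0/8}\ge1-\eta.$$

Let $E_v$ be the set of $w$ for which $(v,w)$ succeeds. The outputs $x(v,w)$ for $w\in E_v$ are distinct, because $\hat w$ recovers $w$. Hence $P_v$ is the sum of atoms of mass $\alpha/L$ at the distinct points $(x(v,w),\tau(v,w))$, $w\in E_v$, and a measure of mass $1-\alpha|E_v|/L$. For any distribution $Q_v$,
$$1-\mathrm{TV}(P_v,Q_v)=\sum\min\{P_v,Q_v\}\le1-\frac{\alpha|E_v|}L+\frac1L\sum_{w\in E_v}\xi_{vw},$$
where $\xi_{vw}=\min\{1,\,L\,Q_v(x(v,w),\tau(v,w))\}$.

**Counting.** Fix a candidate answer, and let $Q_v$ be its marginals for the test interventions. If the answer is $\varepsilon$-accurate, summing over $v$ gives
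$$\sum_v\sum_{w\in E_v}\xi_{vw}\ge(\alpha p-\varepsilon)JL\ge2\eta JL.$$
For uniform $\tau$, the $\xi_{vw}$ are independent and lie in $[0,1]$. Distinctness of the outputs gives $\sum_{w\in E_v}\mathbb E\,\xi_{vw}\le L2^{-t}\le\eta L$ for each $v$. By Hoeffding's inequality, the displayed event has probability at most $\exp(-2\eta^2JL)$. Lemma 3.4 gives part 2. ∎

### B.2 From Capacity to Descriptions

**Proof of Lemma 4.5.** Spend $O(n\log n)$ bits on a topological order, and put $u_0=n+\lceil\log(1/\eta)\rceil$. Call $x$ *heavy for $a$* if $P_a(x)\ge2^{-u_0}$. The other states have total probability at most $\eta$. A heavy state has a unique level $u=u(a,x)\in\{0,\dots,u_0\}$ with
$$2^{-u}\le P_a(x)<2^{1-u}.$$

**Step 1: one sampling rule for all words.** Let $\mathcal R$ be the polytope of arrays $\rho_u(\zeta)\in[0,1]$ satisfying
$$2^u\sum_\zeta\nu(\zeta)\rho_u(\zeta)\le2R\qquad(0\le u\le u_0).\tag{2}$$
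For $\rho\in\mathcal R$, define
$$\pi_u(a,x)=\sum_{D:\,a\sim(x,D)}\nu(x,D)\rho_u(x,D),\qquad V(a,\rho)=\sum_{x\text{ heavy for }a}\pi_{u(a,x)}(a,x).$$
Lemma 3.3 gives $\pi_u(a,x)\le P_a(x)$ for every $u$.

Given $\mu$, choose $\rho_u(\zeta)=\mathbf 1[q(\zeta)\ge2^{u-1}/R]$. This satisfies (2) because $\sum_\zeta\nu(\zeta)q(\zeta)=1$. By Lemma 3.3, $\mathbb E_\mu V(A,\rho)$ is the probability that $X$ is heavy for $A$ and $\rho_{u(A,X)}(Z)=1$. If $X$ is heavy and $\imath_1+\imath_2<\log R$, then
$$q(Z)>\frac1{R\,P_A(X)}>\frac{2^{u(A,X)-1}}R.$$
Hence $\mathbb E_\mu V(A,\rho)\ge1-p-\eta$.

This expectation is bilinear in $(\mu,\rho)$. By the minimax theorem, a single $\rho\in\mathcal R$ satisfies
$$V(a,\rho)\ge1-p-\eta\quad\text{for every }a.\tag{3}$$

**Step 2: sampling.** Fix this $\rho$ and an integer $\Lambda$. Draw independent Poisson counts $c_u(\zeta)$ with means $\Lambda2^u\nu(\zeta)\rho_u(\zeta)$. Then
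$$\sigma_u(a,x)=\sum_{D:\,a\sim(x,D)}c_u(x,D)$$
is Poisson with mean $\bar\sigma=\Lambda2^u\pi_u(a,x)$. The standard tail bound
$$\Pr[|\sigma-\bar\sigma|\ge y]\le2\exp\Bigl(-\frac{y^2}{2(\bar\sigma+y)}\Bigr)$$
shows that
$$|\sigma_u(a,x)-\bar\sigma|\le\eta(\bar\sigma+\Lambda)\tag{4}$$
fails with probability at most $2e^{-\eta^2\Lambda/4}$.

There are $(u_0+1)6^n$ triples $(u,a,x)$. For a suitable $\Lambda=O_\eta(n)$, all of them satisfy (4) with probability greater than $1/2$. By (2) and Markov's inequality, the total count is at most $4R\Lambda(u_0+1)$ with probability at least $1/2$. Fix counts with both properties.

Store $\eta$, $\Lambda$, and the pairs $(u,\zeta)$, each repeated $c_u(\zeta)$ times. A pair takes $O_\eta(n)$ bits, so the total is $O_\eta(n^3R)$.

**Step 3: decoding.** From the stored list, compute
$$\hat P_a(x)=\max\Bigl\{0,\ \max_u\frac{\sigma_u(a,x)-\eta\Lambda}{(1+\eta)\Lambda2^u}\Bigr\}.$$
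The upper half of (4) gives $\hat P_a(x)\le P_a(x)$. For heavy $x$ and $u=u(a,x)$, the lower half gives
$$\hat P_a(x)\ge(1-2\eta)\pi_u(a,x)-2\eta2^{-u}\ge\pi_u(a,x)-4\eta P_a(x).$$
By (3), $\hat P_a$ has mass at least $1-p-5\eta$. Place the missing mass on any fixed state to obtain $Q_a$. Both $P_a$ and $Q_a$ dominate $\hat P_a$, so their distance is at most $p+5\eta$. ∎

### B.3 The Capacity Theorem

**Proof of Theorem 4.2.**

**Lower bounds.** Fix $p\in(\varepsilon,1)$. Lemma 4.4 with $c=1$ gives
$$G_\varepsilon(n,k)\ge2\eta^2N(n-r,p)-1,\qquad r=o(n).$$
Therefore $\liminf n^{-1}\log G_\varepsilon(n,k)\ge C$.

For $\delta>0$ and large $n'$, the choice $n=\lceil(1+\delta)n'\rceil$ satisfies $n-r\ge n'$. Using monotonicity of $N$ and then letting $\delta\downarrow0$, we also obtain
$$\limsup_n\frac{\log G_\varepsilon(n,k)}n\ge\limsup_n\frac{\log N(n,p)}n\qquad\text{whenever }\varepsilon<p.\tag{5}$$

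**Upper bound $C/\varepsilon$.** Choose $\eta$ as in Lemma 4.5 with $p=\varepsilon-5\eta>0$. For every model and every $\mu$, Lemma 4.3(2) gives $\mathbb E[\imath_1+\imath_2]\le Cn$. By Markov's inequality, Lemma 4.5 applies with $\log R=Cn/p$. Let $\eta\downarrow0$.

**Upper bound $C^*$.** Fix $\eta$ and $p$ as above, and fix $\delta>0$. Put $y=(C^*+2\delta)n$ and $\beta=\lfloor C^*/\delta\rfloor+3$. Suppose some model and some $\mu$ satisfy $\Pr[\imath_1+\imath_2\ge y]>p$.

On this event, define
$$r_1=\delta n\Bigl\lfloor\frac{\min\{\imath_1,y\}}{\delta n}\Bigr\rfloor,\qquad r_2=y-r_1-\delta n.$$
Clearly $\imath_1\ge r_1$. Also $\imath_2\ge r_2$: if $\imath_1\le y$, then $\imath_1<r_1+\delta n$, and otherwise $r_2<0$. The pair $(r_1,r_2)$ takes at most $\beta$ values, so one fixed value satisfies $\Pr[\imath_1\ge r_1,\imath_2\ge r_2]\ge p/\beta$. Lemma 4.3(1), with $\gamma=p/(4\beta)$, yields
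$$N\bigl(n,p/(2\beta)\bigr)\ge\gamma^22^{(C^*+\delta)n}.$$
By the definition of $C^*$, this holds for only finitely many $n$. For all larger $n$, Lemma 4.5 applies to every model with $R=2^y$. Let $\delta\downarrow0$.

**Small error.** Combine the last upper bound with (5). Let $\varepsilon\downarrow0$ and take the supremum over $p$. ∎

### B.4 Explicit Rates

**Proof of Proposition 4.6.**

**Lower bound.** Take $n=2$. Let $A_1$ equal $*,0,1$ with probabilities $3/5,1/5,1/5$. Independently of $A_1$, let $A_2=*$ with probability $3/5$. In the remaining case, let $A_2=0$ if $A_1=*$, and $A_2=1$ if $A_1\ne *$.

The strategy has a fair first natural value $B_1$. If $X_1\ne B_1$, it sets $B_2=0$. Otherwise it uses an independent bit that equals $0$ with probability $1/3$.

At the first step, $H(X_1\mid A)=3/5$ and $H(X_1\mid\Omega)=h(1/5)$.

Given $(A,X_1)$, the probability that $B_2=0$ is $1/3$ if $A_1=*$, and $2/3$ otherwise. Thus $H(X_2\mid A,X_1)=\frac35h(\frac13)$.

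Now condition on $(\Omega,X_1)$. With probability $1/5$ the first variable was overridden. Then $B_2=0$, and $A_2=1$ with probability $2/5$. Otherwise $A_1=*$ has conditional probability $3/4$, so $A_2$ equals $0$ and $1$ with probabilities $3/10$ and $1/10$. Hence
$$H(X_2\mid\Omega,X_1)=\tfrac15h(\tfrac25)+\tfrac4{15}h(\tfrac1{10})+\tfrac8{15}h(\tfrac3{10}).$$
The four entropies are at least $0.6$, $0.7219$, $0.5509$, and $0.7892$, the last three strictly. Their sum exceeds $2.662$, so Lemma 4.3(2) gives $C>1.331$.

**Upper bound, step 1: three entropy inequalities.** Fix $p>0$ and a code with success fraction at least $p$. Draw $(v,w)$ uniformly from its successful pairs. Let $A,B,X$ be the word, natural values, and outputs, and put $T_i=(X_{<i},B_{<i})$.

Given $v$, the variables $X$ and $w$ determine each other. So
$$H(X\mid v)=H(v,w)-H(v)\ge\log(pL),$$
and likewise $H(X\mid w)\ge\log(pJ)$. Moreover,
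$$\begin{aligned}
H(X\mid v)&\le\textstyle\sum_i\Pr[A_i=*],\\
H(X\mid v)&\le H(B\mid v)\le\textstyle\sum_iH(B_i\mid T_i),\\
H(X\mid w)&\le\textstyle\sum_iH(X_i\mid B_i,T_i).
\end{aligned}$$
The first line holds because $v$ fixes the targeted outputs. The second holds because $(v,B)$ determines $X$ and $(v,B_{<i})$ determines $T_i$. The third holds because $(w,X_{<i})$ determines $(B_i,T_i)$.

For the law of a single input pair $(\mathsf a,\mathsf b)$ with output $\mathsf x$, define
$$F=\tfrac34\Pr[\mathsf a=*]+\tfrac14H(\mathsf b)+H(\mathsf x\mid\mathsf b).$$
Weighting the three inequalities by $3/4$, $1/4$, and $1$ gives
$$\log(p^2JL)\le\sum_i\mathbb E\,F\bigl(\text{law of }(A_i,B_i)\text{ given }T_i\bigr).\tag{6}$$

**Step 2: near independence.** Let $P^0$ be the law obtained by drawing $(v,w)$ uniformly from all pairs. Under $P^0$, specifying $(A,T_i,B_i)$ imposes one condition on $v$, involving $(A,T_i)$, and one on $w$, involving $(T_i,B_i)$. Thus $A$ and $B_i$ are independent given $T_i$ under $P^0$.

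The law $P$ of step 1 has density at most $1/p$ with respect to $P^0$. Apply the chain rule for relative entropy to $(A,B_1,\dots,B_n)$. Since $(A,B_{<i})$ and $(A,T_i)$ determine each other,
$$\log\frac1p\ \ge\ \sum_i\mathbb E\,\mathrm{KL}\bigl(P_{B_i\mid A,T_i}\,\big\|\,P^0_{B_i\mid T_i}\bigr)\ \ge\ \sum_iI(A_i;B_i\mid T_i).$$
By Pinsker's and Jensen's inequalities, the conditional laws in (6) have average distance $O_p(n^{-1/2})$ from product laws. The function $F$ is bounded and uniformly continuous. Hence $C^*$ is at most the maximum of $F$ over product laws.

**Step 3: the maximum.** For a product law, put $\theta=\Pr[\mathsf b=1]$ and $\alpha_e=\Pr[\mathsf a=e]$ for $e\in\{0,1\}$. By symmetry, assume $\theta\le1/2$. Then
$$F=\tfrac34+\tfrac14h(\theta)+\bigl[\theta h(\alpha_0)-\tfrac34\alpha_0\bigr]+\bigl[(1-\theta)h(\alpha_1)-\tfrac34\alpha_1\bigr].$$
Define
$$\varphi(y)=\max_{0\le\alpha\le1}\{yh(\alpha)-\tfrac34\alpha\}=y\log\bigl(1+2^{-3/(4y)}\bigr),\qquad\varphi(0)=0.$$
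This function is convex, being a maximum of affine functions. Bounding $h$ by its tangent at any $\theta_0\in(0,1)$ gives
$$F\le\tfrac34+\varphi(\theta)+\varphi(1-\theta)-\tfrac14\bigl[\theta\log\theta_0+(1-\theta)\log(1-\theta_0)\bigr].$$
The right side is convex in $\theta$, so it suffices to evaluate it at the endpoints of each interval below. The values are rounded up.

| Interval for $\theta$ | $\theta_0$ | Left endpoint | Right endpoint |
|---|---|---|---|
| $[0,1/6]$ | $1/12$ | 1.4546 | 1.4519 |
| $[1/6,1/3]$ | $1/4$ | 1.4461 | 1.4406 |
| $[1/3,1/2]$ | $1/2$ | 1.4548 | 1.4368 |

Therefore $C^*<1.455$. ∎

**Proof of Corollary 4.7.** We have $\log2.51<1.328$ and $\log2.75>1.459$. Apply Theorem 4.2 and Proposition 4.6. ∎

## C Proofs for Section 5

### C.1 The Gap Between Any Two Orders

In a model from $\mathcal S_m$, the natural treatment values $B_1,\dots,B_m$ are independent fair bits. Define
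$$g(x,D)=\Pr\bigl[f_Y(x,U)=1\ \big|\ B\text{ differs from }x\text{ exactly on }D\bigr].$$
Under an intervention on $S\subseteq[m]$, the untouched treatments are uniform. For each compatible $x$,
$$\Pr[Y=1\mid X=x]=2^{-|S|}\sum_{D\subseteq S}g(x,D).\tag{7}$$
Uniform observations mean that $g(x,\emptyset)=1/2$. Every rational table with entries in $[0,1]$ and this property occurs: use the $B_i$ as latent roots, and give $Y$ a private noise realizing the required probabilities.

By (7) and Möbius inversion, $\mathsf{Int}_k$ and the entries $g(x,D)$ with $|D|\le k$ are computable from each other.

**Proof of Theorem 5.2.**

**Upper bound.** Put $p=2\varepsilon-\eta$. For each $p$-admissible $(s,j)$, let $r=\binom mj/\binom sj$, and draw $t=\lceil\Lambda r\rceil$ independent uniform $j$-subsets of $[m]$. For each sampled $D$ and each $x$, draw an independent bit with mean $g(x,D)$.

Fix an $s$-set $S$ and a vector $x$. Let $\bar g$ be the average of $g(x,D)$ over the $j$-subsets of $S$. The number of samples that lie in $S$ and have bit $1$ at $x$ is distributed as $\mathrm{Bin}(t,\bar g/r)$. Estimate $\bar g$ by $r/t$ times this count, clipped to $[0,1]$. By Bernstein's inequality, the error exceeds $\eta/2$ with probability at most $2e^{-\eta^2\Lambda/12}$.

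There are at most $m4^m$ triples $(S,j,x)$. For a suitable $\Lambda=O(m/\eta^2)$, some draw makes all the estimates accurate. Store its sets and bits. There are at most $m^2$ lists, each taking $O(t2^m)=O(\Lambda W_p)$ bits. Storing $k$ and $\ell$ takes $O(\log m)$ more.

To approximate (7) for $|S|=s\le\ell$, group its terms by $j=|D|$.

- For $j\le k$, compute the average exactly from $\mathsf{Int}_k$.
- For admissible $(s,j)$, use the stored estimate.
- For all other $j$, use $1/2$.

The last group is an upper tail of $\mathrm{Bin}(s,\frac12)$ with probability less than $p$. The error in (7) is therefore at most $\eta/2+p/2=\varepsilon$ for every $x$. The treatment marginal is known exactly, so the total-variation error is also at most $\varepsilon$.

**Lower bound.** Put $p=2\varepsilon+\eta$, and assume $W_p>0$. Choose $(s,j)$ attaining $W_p=2^mr$, where $r=\binom mj/\binom sj$. Draw $J=\lceil\eta r/2\rceil$ independent uniform $s$-sets $S_1,\dots,S_J$. Define the disjoint families
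$$\mathcal D_v=\{D\subseteq S_v:\ |D|\ge j,\ D\not\subseteq S_{v'}\text{ for all }v'\ne v\},$$
and put $p_v=2^{-s}|\mathcal D_v|$.

A fixed set of size at least $j$ lies in a uniform $s$-set with probability at most $1/r$. Hence $\mathbb E\,p_v\ge p-(J-1)/r\ge2\varepsilon+\eta/2$. Fix sets for which the average of the $p_v$ is at least this large.

For a uniform table $\tau:\{0,1\}^m\times[J]\to\{0,1\}$, set $g(x,D)=\tau(x,v)$ if $D\in\mathcal D_v$, and $g(x,D)=1/2$ if $D$ lies in none of these families. Since $j>k$, all these models share $\mathsf{Int}_k$. For the target set $S_v$, the right side of (7) is
$$\tfrac12+p_v\bigl(\tau(x,v)-\tfrac12\bigr).$$

Fix a candidate answer. For each $(x,v)$, let $a$ be the intervention that sets the treatments in $S_v$ according to $x$, and put
$$\xi_{xv}=\frac1{J2^s}\cdot\frac12\sum_{y\in\{0,1\}}|P_a(x,y)-Q_a(x,y)|.$$
The sum of the $\xi_{xv}$ is at most the average total-variation error over these $J2^s$ interventions.

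Each $\xi_{xv}$ depends only on $\tau(x,v)$. The two possible vectors $P_a(x,\cdot)$ are at $\ell_1$ distance $2p_v2^{s-m}$. By the triangle inequality, the two values of $\xi_{xv}$ sum to at least $p_v/(J2^m)$ and differ by at most that amount. Consequently
$$\mathbb E\sum_{x,v}\xi_{xv}\ge\frac1{2J}\sum_vp_v\ge\varepsilon+\frac\eta4.$$
The sum has $J2^m$ independent terms, each with range at most $1/(J2^m)$. By Hoeffding's inequality, the candidate is $\varepsilon$-accurate with probability at most
$$\exp(-\eta^2J2^m/8)\le\exp(-\eta^3W_p/16).$$
Apply Lemma 3.4 with $c=1$. ∎

### C.2 Sharp Asymptotics

**Proof of Corollary 5.3.** Take $\eta=1/m$ in Theorem 5.2. It suffices to estimate $\log W_p$ for $p=2\varepsilon\pm1/m$.

The ratio $\binom mj/\binom sj$ is nondecreasing in $j$. For each $s$, we therefore need only consider the largest $j=j(s)$ with $\Pr[\mathrm{Bin}(s,\frac12)\ge j]\ge p$. The Berry–Esseen theorem gives, uniformly for $1\le s\le m$,
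$$j(s)=\frac s2+\frac z2\sqrt s+O(1).$$
Stirling's formula then gives $\log\binom sj=s+O(\log m)$, and so
$$\log\frac{2^m\binom mj}{\binom sj}=m+m\,h(j/m)-2j+z\sqrt s+O(\log m).\tag{8}$$

**Part 1.** For $\theta\in[0,1]$,
$$1+h(\theta)-2\theta=\log\tfrac52-\mathrm{KL}(\theta\,\|\,\tfrac15).$$
Put $y=|j-m/5|$. Pinsker's inequality gives $m\,\mathrm{KL}(j/m\,\|\,\frac15)\ge2y^2/m$. Also $|s-2m/5|\le2y+O(\sqrt m)$, so
$$|\sqrt s-\sqrt{2m/5}|=O(1+y/\sqrt m).$$
The expression $-2y^2/m+O(y/\sqrt m)$ is bounded above by a constant. Thus (8) is at most $m\log\frac52+z\sqrt{2m/5}+O(\log m)$ for every $s$.

For the reverse inequality, take $s=\lfloor2m/5\rfloor\le\ell$. Then $y=O(\sqrt m)$, so $m\,\mathrm{KL}(j/m\,\|\,\frac15)=O(1)$. For large $m$ we have $j>\kappa m\ge k$, and the pair is admissible.

**Part 2.** Uniformly in $s$, expression (8) equals
$$m\bigl(1+h(s/2m)-s/m+o(1)\bigr).$$
The function $\lambda\mapsto1+h(\lambda/2)-\lambda$ increases on $[0,2/5]$. The choice $s=\ell$ is admissible for large $m$, because $k=o(m)$, and it attains the maximum up to $o(m)$. ∎
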